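# Hexagonal Layouts with Equal Powers Maximize the Sum Rate of Reciprocal Interference Networks Under Steep Path Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minorization methods for scheduling and power control have been refined to the point where their surrogates are optimal, but they do not identify the optimal network. In this paper, the XMMSE minorizer is used to find a global optimum. We consider planar single-antenna links with equal direct gains and priorities, a peak power limit, interference treated as noise, and cross gains given by a decreasing log-convex function of distance. The locations, number, and powers of the active links are all free, and every interferer is counted. We prove that, if the path loss is sufficiently steep and the density is low enough that thinning the lattice does not help, the hexagonal lattice with equal powers is the unique sum-rate maximizer among periodic networks of at most that density. The steepness threshold is absolute and independent of the SNR, but we do not compute it. The result solves the problem at every density and SNR for all sufficiently large path-loss exponents. It also solves it at every SNR and all sufficiently low densities for power laws with exponential absorption. Pure power laws with the usual terrestrial exponents are not covered. We further show that, in any reciprocal network with a common noise level and a total power budget, optimal interference prices are proportional to the transmit powers.**

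***Index Terms*—Sum-rate maximization, scheduling, power control, minorization, frequency reuse, hexagonal lattice.**

## I. Introduction

Weighted sum-rate (WSR) maximization is NP-hard [1] and is usually treated by local methods such as WMMSE [2]. Yang and Zhao [3] showed that the XMMSE surrogate is the tightest member of a natural family of quadratic minorizers, and applied it to joint scheduling and power control. The same single-stream surrogate arises from fractional programming [4]. Khan [5] then identified the tightest minorizer that is affine in the interference, and convergence rates to stationarity were obtained in [6]. None of these results identifies a globally optimal schedule.

Explicit global optima are known for two links [7], for fully symmetric networks [8], and for certain Wyner-type networks in which only adjacent links interfere [9]. In the plane, the hexagonal reuse pattern has served as the reference design since [10], and it is the customary optimistic benchmark for irregular deployments [11]. Its optimality is not automatic. Unequal powers might allow weak links to fill the spaces between strong ones, and other connectivity models favor other patterns [12]. This leads to the question studied here: *Can any choice of active locations and powers beat the hexagonal pattern?*

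We show that the answer is no in a reciprocal model with steep path loss. The XMMSE bound depends on the signal power only through its product with the interference price. Under reciprocity, prices and powers can therefore be merged into one variable per link. The sum rate is then bounded by the negative energy of a system of particles with freely chosen charges, which we optimize exactly.

The contributions are the following.

- **Pair-energy reduction.** We bound the sum rate of a reciprocal network by a separable reward minus a quadratic form. With common noise and a total power budget, the optimal values agree, and every optimum obeys a water-filling rule that contains no interference prices.
- **Global optimality.** For links with equal direct gains and priorities, we prove a sharp upper bound on the sum rate per unit area of every periodic network. It holds for sufficiently steep log-convex path loss at any lattice spacing where the marginal value of density is nonnegative. Only the hexagonal lattice with equal powers attains it.
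- **Path-loss models.** We apply the bound to large path-loss exponents, to absorption laws at low density, and to large finite networks.

To our knowledge, this is the first proof of exact sum-rate optimality of the hexagonal layout against arbitrary placements and powers with all interferers included. The geometric argument builds on two earlier ideas. Bounding polygon areas and applying Euler's formula is due to Fejes Tóth [13], and was used for particles of variable mass in [14]. Summing distant interactions over lattice patches and charging the errors to defects is due to Theil [15]. Results for identical particles, such as [15], do not settle our problem, because power control allows the charges to differ without bound.

## II. Problem Formulation

Active link $i$ has a location $\xi_i\in\mathbb R^2$, unit direct gain, and power $0<p_i\le1$. Locations are distinct. The noise power is $n\ge0$, so the SNR is $1/n$. With $r_{ij}=|\xi_i-\xi_j|$, define

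$$F_i=n+\sum_{j\ne i}g(r_{ij})p_j,\qquad \gamma_i=p_i/F_i .$$

Throughout, $g:(0,\infty)\to(0,\infty)$ is continuously differentiable, nonincreasing, and log-convex, with $\int_1^\infty r^4g(r)\,dr<\infty$. Describing a link by a single location makes the cross gains reciprocal. Scheduling is the choice of the set of locations.

A network is *periodic* if its locations and powers are invariant under some full-rank lattice of translations. The period can be arbitrarily large. If one period has area $A$ and contains $N$ links, the density and the sum rate per unit area are

$$\lambda=\frac NA,\qquad \mathcal R=\frac1A\sum_{i=1}^N\log(1+\gamma_i).$$

Let $\hat G_{ij}$ be the total gain from all translates of link $j$ to link $i$, excluding link $i$ itself. The $N\times N$ matrix $\hat G$ is symmetric and has positive entries.

### A. Reduction to a Pair Energy

For $t\ge0$, define $y\ge 0$ and $\Omega$ by

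$$t=\frac{y}{\sqrt{1+y}},\qquad \Omega(t)=\log(1+y)+\frac{y}{1+y}.$$

Differentiation gives

$$\Omega'(t)=\frac2{\sqrt{1+y}},\qquad \Omega''(t)=-\frac2{2+y},\qquad 1\le\frac{d\log y}{d\log t}\le2. \tag{1}$$

In particular, $\Omega(t)\le2t$.

Consider signal power $S$, interference-plus-noise power $F$, and price $c>0$, and put $t=\sqrt{cS}$. The XMMSE bound [3, Sec. III-A] with reference SINR $\underline y$ reads

$$\log\Big(1+\frac SF\Big)\ge 2\log(1+\underline y)\frac t{\underline t}-\Big(\log(1+\underline y)-\frac{\underline y}{1+\underline y}\Big)\frac{t^2}{\underline t^2}-cF,$$

where $\underline t=\underline y/\sqrt{1+\underline y}$. Choosing $\underline t=t$ gives

$$\log(1+S/F)\ge\Omega(\sqrt{cS})-cF\qquad(c\ge0), \tag{2}$$

with equality at $c=S/(F(F+S))$. This is the interference-conjugate transform of [5].

**Lemma 1** (Reduction). *Let $\varphi(t)=\Omega(t)-nt^2$ and $t_i=\gamma_i/\sqrt{1+\gamma_i}$. Every periodic network satisfies*

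$$\sum_{i=1}^N\log(1+\gamma_i)\le\sum_{i=1}^N\varphi(t_i)-\mathbf t^{\mathsf T}\hat G\mathbf t .$$

*Equality requires that $p_i/t_i$ be independent of $i$, and that every $p_i=1$ if $n>0$.*

*Proof.* Let $c_i$ give equality in (2), so that $c_ip_i=t_i^2$. The sum rate equals $\sum_i(\Omega(t_i)-nc_i)-\mathbf c^{\mathsf T}\hat G\mathbf p$. Now use $c_i\ge t_i^2$ and $c_ip_j+c_jp_i\ge2t_it_j$, together with their equality cases. □

### B. Exactness Under a Total Power Budget

The next statement needs no geometry and is not used in Section III. It resembles the Motzkin–Straus formula [16]. A related equality of primal and dual powers is known for sum-MSE precoding [17].

**Proposition 2.** *Consider finitely many links with priorities $w_i>0$, direct gains $a_i>0$, cross gains $g_{ij}=g_{ji}\ge0$, common noise $n>0$, and nonnegative powers constrained only by $\sum_ip_i\le P$. The maximum WSR equals*

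$$\max_{\mathbf t\ge0}\ \sum_iw_i\,\Omega\big(t_i\sqrt{a_i/w_i}\big)-\sum_{i\ne j}g_{ij}t_it_j-\frac nP\Big(\sum_it_i\Big)^2. \tag{3}$$

*At every optimum, there is a $\nu>0$ such that the prices $c_i=w_ia_ip_i/(F_i(F_i+a_ip_i))$ equal $p_i/\nu$, and*

$$p_i=\max\Big\{0,\ \frac{\nu w_i}{F_i}-\frac{F_i}{a_i}\Big\}. \tag{4}$$

*Proof.* Put $t_i=\sqrt{c_ip_i}$. The proof of Lemma 1 and the Cauchy–Schwarz inequality $(\sum t_i)^2\le P\sum c_i$ bound the WSR by (3). Conversely, given $\mathbf t\ne0$, set $\sqrt\nu=P/\sum t_i$, $\mathbf p=\sqrt\nu\,\mathbf t$, and $\mathbf c=\mathbf t/\sqrt\nu$. By (2), the WSR of $\mathbf p$ is at least the objective in (3).

At an optimum, Cauchy–Schwarz is therefore tight, so $\sum p_i=P$ and $\mathbf c=\mathbf p/\nu$ for some $\nu>0$. For an active link, this gives $F_i(F_i+a_ip_i)=\nu w_ia_i$. For an inactive link, the derivative of (3) in $t_i$ is nonpositive, which gives $F_i^2\ge\nu w_ia_i$. These two relations are (4). □

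## III. Optimality of the Hexagonal Layout

### A. Main Result

Let $\Lambda$ be the hexagonal (triangular) lattice with minimum distance one. For a spacing $d$, define

$$u=\sum_{z\in\Lambda\setminus\{0\}}g(d|z|),\qquad v=\sum_{z\in\Lambda\setminus\{0\}}d|z|\,|g'(d|z|)|.$$

At full power, the network $d\Lambda$ has density, SINR, and rate

$$\lambda_d=\frac2{\sqrt3d^2},\qquad \gamma=\frac1{n+u},\qquad R_d=\log(1+\gamma).$$

The derivative of $\lambda_dR_d$ with respect to $\lambda_d$ is

$$\mu_d=R_d-\frac{\gamma^2v}{2(1+\gamma)}.$$

Thus $\mu_d\ge0$ says that thinning the lattice gives no first-order gain. We measure steepness by

$$T=\sum_{z\in\Lambda,\ |z|>1}|z|^3\,\frac{g(d|z|)}{g(d)}.$$

**Theorem 3** (Global optimality). *There is an absolute constant $T_0>0$ with the following property. If $T\le T_0$ and $\mu_d\ge0$, then every periodic network satisfies*

$$\mathcal R\le\lambda_dR_d+\mu_d(\lambda-\lambda_d). \tag{5}$$

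*Equality holds exactly when the locations form a congruent copy of $d\Lambda$ and all powers are equal, with common value one if $n>0$.*

In particular, $d\Lambda$ is optimal among periodic networks of density at most $\lambda_d$. If $\mu_d=0$, it is optimal among periodic networks of any density.

The proof assigns a disk and a polygon to each link. Every irregular polygon causes a definite loss. Nearly regular polygons obey a sharp inequality, and the errors at the boundary between the two kinds are smaller than that loss.

Below, $C$ denotes absolute constants. The symbol $o(1)$ denotes a quantity that tends to zero as $T\to0$, uniformly in $g$, $d$, $n$, and the network. We assume throughout that $\mu_d\ge0$ and that $T$ is sufficiently small.

### B. Normalization and the Reward of One Link

Fix the locations, and enlarge the period so that $\hat G_{ii}\le1/2$. By Lemma 1, it suffices to prove

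$$E(\mathbf t):=\sum_{i:\,t_i>0}\big(\varphi(t_i)-\mu_d\big)-\mathbf t^{\mathsf T}\hat G\mathbf t\le(R_d-\mu_d)\lambda_dA \tag{6}$$

for all $\mathbf t\ge0$. The function $E$ is upper semicontinuous and tends to $-\infty$ at infinity. Let $\mathbf t$ be any maximizer. If $\mathbf t=0$, then (6) is strict. Otherwise, discard the locations with $t_i=0$ and call the others *sites*.

Any two distinct sites of the periodic set satisfy

$$t_it_j\,g(r_{ij})\le\varphi(t_i)-\mu_d,\qquad g(r_{ij})\le n+1. \tag{7}$$

The first inequality holds because setting $t_i=0$ cannot increase $E$. For the second, suppose that the sites are not translates of each other. The second derivative of $E$ in the direction that raises $t_i$ and lowers $t_j$ is

$$\varphi''(t_i)+\varphi''(t_j)-2\hat G_{ii}-2\hat G_{jj}+4\hat G_{ij}\le0.$$

Since $\varphi''\ge-1-2n$, this gives $\hat G_{ij}\le n+1$. For translates, use $\hat G_{ii}\le1/2$.

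From now on, lengths are measured in units of $d$. Put $G(r)=g(dr)/g(d)$ and $\alpha=-G'(1)$. Log-convexity gives

$$G(r)\ge e^{-\alpha(r-1)}\quad(r>0),\qquad |G'(r)|\le\alpha G(r)\quad(r\ge1). \tag{8}$$

As $T\ge G(\sqrt3)$, we have $\alpha\to\infty$ when $T\to0$. Define

$$\tau=\frac16\sum_{|z|>1}G(|z|),\qquad \tau'=\frac1{6\alpha}\sum_{|z|>1}|z|\,|G'(|z|)|.$$

Both are at most $T$. Further, set

$$t_*=\frac\gamma{\sqrt{1+\gamma}},\quad e_*=6t_*^2g(d),\quad s_i=\log\frac{t_i}{t_*},\quad \psi(s)=\frac{\varphi(t_*e^s)-\mu_d}{e_*}.$$

Then $R_d-\mu_d=e_*\alpha(1+\tau')/2$, and (6) becomes

$$\Delta:=\sum_i\psi(s_i)-W-\frac{\alpha(1+\tau')A}{\sqrt3}\le0,\qquad W=\frac16\sum_i\sum_{j\ne i}e^{s_i+s_j}G(r_{ij}). \tag{9}$$

Here $i$ ranges over one period and $j$ over all sites. All counts below are also per period.

Let $k(y)=y(1-ny)/(1+y)$. By (1), $t\varphi'(t)=2k(y)$. Also, $k(\gamma)=t_*^2u=e_*(1+\tau)$ and $\varphi(t_*)=R_d+k(\gamma)$. Hence

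$$\psi(0)=1+\tau+\frac\alpha2(1+\tau'),\qquad \psi'(s)=2(1+\tau)\frac{k(y)}{k(\gamma)}, \tag{10}$$

where $y$ corresponds to $t=t_*e^s$.

**Lemma 4** (Reward bounds). *There is an $s_0<0$ such that the following hold.*

*(a) For $s\ge s_0$,*

$$\psi(s)\le\psi(0)+2(1+\tau)s+C\alpha^{-2}\min\{|s|,s^2\}.$$

*(b) On $s\le s_0$, the function $\psi$ is increasing and $\psi(s)\le C\min\{\log\alpha,\ \alpha e^{s-s_0}\}$.*

*(c) The number $t_0=t_*e^{s_0}$ satisfies $(n+1)t_0^2\le C\alpha^2e_*$.*

*Proof.* We have $k'(y)=(1-2ny-ny^2)/(1+y)^2$, so $k$ increases and then possibly decreases. Let $y_0$ be the least positive solution of $k(y_0)=(1-\alpha^{-2})k(\gamma)$, and let $t_0,s_0$ correspond to it. Then $y_0<\gamma$, and $k\ge k(y_0)$ on $[y_0,\gamma]$. Also, $k'(y_0)\ge0$ gives $ny_0\le1/2$.

Put $q=y_0/(1+y_0)$. Since $1-ny_0\ge1-n\gamma>0$, we have $q\le1-\alpha^{-2}$, that is, $1+y_0\le\alpha^2$. Moreover, $q\le2k(y_0)\le4e_*$. It follows that

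$$\Omega(t_0)\le q\big(2+\log(1+y_0)\big)\le Ce_*\log\alpha,$$

$$t_0=q\sqrt{1+y_0}\le4\alpha e_*,\qquad (n+1)t_0^2=q(n+1)y_0\le C\alpha^2e_* .$$

Now $e_*\psi\le\Omega(t)\le2t$, and $k>0$ on $(0,y_0]$. This proves (b) and (c).

On $[s_0,0]$, we have $\psi'\ge2(1+\tau)(1-\alpha^{-2})$. This proves (a) for $s_0\le s\le-1/5$. For $s\ge-1/5$, (1) gives $y\ge2\gamma/3$, and there are two cases.

If $n\gamma\ge3/4$, then $ny\ge1/2$ and $k'(y)<0$. Thus $\psi$ is concave on this range, and (a) follows.

If $n\gamma<3/4$, then $k(\gamma)\ge\gamma/(4(1+\gamma))$. The hypothesis $\mu_d\ge0$ gives $R_d\ge\alpha k(\gamma)/4$. Therefore

$$1+R_d\ge R_d(1+\gamma)/\gamma\ge\alpha/16.$$

For large $\alpha$, this implies $\gamma\ge\alpha^2$ and $k(\gamma)\ge1/8$. By (1) and (10), $\psi''(s)\le C/y\le C\alpha^{-2}e^{-s}$ on $s\ge-1/5$. Two integrations give (a). □

### C. From Links to Polygons

Call a site *weak* if $s_i<s_0$. Define

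$$x_i=\frac{\max\{s_i,s_0\}}\alpha,\qquad b_i=\frac12+x_i,\qquad \delta_{ij}=r_{ij}-b_i-b_j.$$

We regard $b_i$ as the radius of a disk centered at $\xi_i$, and $\delta_{ij}$ as the gap between two disks.

By (7), $\psi(s_i)>0$. Lemma 4 gives $\psi(s_i)/\alpha\le\frac12+2x_i+o(1)(1+|x_i|)$. Hence

$$b_i\ge\frac15,\qquad \frac{\psi(s_i)}\alpha\le(2+o(1))b_i-\frac12. \tag{11}$$

We claim that

$$e^{-\alpha\delta_{ij}}\le e^{\alpha(x_i+x_j)}G(r_{ij})\le C\alpha^2\min\{b_i,b_j\}. \tag{12}$$

The left inequality is (8). If neither site is weak, the right inequality follows from the first part of (7) and (11). If exactly one is weak, apply the first part of (7) at that site and use Lemma 4(b). If both are weak, use the second part of (7) and Lemma 4(c). Taking logarithms in (12) shows that the disks nearly form a packing:

$$\delta_{ij}\ge-o(1)\min\{b_i,b_j\}.$$

Assign to site $i$ the cell

$$V_i=\{\xi:\ |\xi-\xi_i|^2-b_i^2\le|\xi-\xi_j|^2-b_j^2\ \text{ for all }j\}.$$

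The constraint from $j$ is a half-plane with outward normal along $\xi_j-\xi_i$. Its boundary has signed distance

$$h_{ij}=b_i+\frac{\delta_{ij}}2\Big(1+\frac{b_j-b_i}{r_{ij}}\Big) \tag{13}$$

from $\xi_i$, and $h_{ij}+h_{ji}=r_{ij}$. Since $r_{ij}\ge|b_i-b_j|$, the cell contains the disk of radius $(1-o(1))b_i$ about $\xi_i$.

The cells are convex polygons that tile the plane edge to edge. Let $m_i$ be the number of sides of $V_i$. Euler's formula on the torus gives $\sum_i(m_i-6)\le0$. Consequently,

$$\frac\Delta\alpha\le\sum_iB_i-\frac W\alpha,\qquad B_i:=\frac{\psi(s_i)}\alpha-\frac{(1+\tau')|V_i|}{\sqrt3}-\frac{m_i-6}{50}. \tag{14}$$

Let $0<\varepsilon\le1/100$ be an absolute constant, to be fixed in Lemma 7. A site and its cell are *good* if:

- the site is not weak and $|x_i|\le\varepsilon$;
- the cell has six sides, each at a distance within $\varepsilon$ of $1/2$ from $\xi_i$;
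- the six angles between consecutive side normals are within $\varepsilon$ of $\pi/3$.

All other sites are *bad*.

**Lemma 5** (Cost of an irregular cell). *For each $\varepsilon$, there is a $c_\varepsilon>0$ such that, for sufficiently small $T$, bad sites satisfy $B_i\le-c_\varepsilon m_i$. Good sites satisfy $B_i\le-2x_i^2+o(1)$.*

*Proof.* A convex $m$-gon containing a disk of radius $\rho$ has area at least $\rho^2m\tan(\pi/m)$. Equality holds only for the regular circumscribed polygon [13]. Put $\kappa_m=m\tan(\pi/m)/(2\sqrt3)$. By (11), with $m=m_i$,

$$B_i\le(2+o(1))b_i-\frac12-(2-o(1))\kappa_mb_i^2-\frac{m-6}{50}. \tag{15}$$

Since $\kappa_6=1$, this proves the statement for good sites. Maximizing over $b_i$ gives

$$B_i\le\frac12\Big(\frac1{\kappa_m}-1\Big)-\frac{m-6}{50}+o(1).$$

The following upper bounds apply.

| $m$ | 3 | 4 | 5 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|
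| $1/\kappa_m\le$ | 0.667 | 0.867 | 0.954 | 1.028 | 1.046 | 1.103 |

They give $B_i\le-m/2000+o(1)$ for $m\ne6$. For a weak site with six sides, Lemma 4(b) gives $B_i\le o(1)-|V_i|/\sqrt3$, which is bounded above by a negative constant.

Suppose that the claim fails for the remaining sites. Then there is a sequence of bad hexagonal cells, belonging to sites that are not weak, with $T\to0$ and $\liminf B_i\ge0$. By (15), $b_i\to1/2$. By (11) and (14), $|V_i|\to\sqrt3/2$.

Center these cells at their sites. They are convex, contain a fixed disk, and have bounded area, so their diameters are bounded. Along a subsequence, their vertices converge. The limit has at most six sides, contains the disk of radius $1/2$, and has area $\sqrt3/2$. It is therefore a regular circumscribed hexagon. The cells are then eventually good, a contradiction. □

### D. Distant Interferers

Write $j\sim i$ if $V_i$ and $V_j$ share a side. Call a good site *interior* if every cell meeting its cell is good. Call the other good sites *boundary* sites, and put

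$$M=\sum_{i\text{ bad}}m_i.$$

A boundary cell shares a vertex with a bad cell, and at most three good cells meet at a vertex. Hence there are at most $3M$ boundary sites.

Exactly three cells meet at each vertex of an interior cell. Joining their sites surrounds each interior site by six triangles, whose side lengths lie in $[1-2\varepsilon,1+2\varepsilon]$.

**Lemma 6** (Localization of the interference). *We have*

$$W\ge\sum_{i\text{ interior}}W_i-C\alpha TM,$$

*where*

$$W_i=\frac16\sum_{j\sim i}e^{-\alpha\delta_{ij}}+\tau(1+2s_i)-\frac{\alpha\tau'}{12}\sum_{j\sim i}(4h_{ij}^2-1).$$

*Proof.* All terms of $W$ are nonnegative, so we may keep any collection of distinct ordered pairs. By (12), the pairs with $i$ interior and $j\sim i$ supply the first term of $W_i$. We now select distant pairs.

*Step 1: lattice charts.* A *dart* is an ordered pair of adjacent sites, and its first site is its *tail*. Let $\mathcal D$ be the set of darts with interior tail. Let $\mathcal Z$ contain one point from each orbit of $\{z\in\Lambda:|z|>1\}$ under rotation by $\pi/3$.

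For $z\in\mathcal Z$, call $e\in\mathcal D$ *$z$-admissible* if no boundary site lies within distance $30|z|$ of its tail $i$. Good sites are at least $1/2$ apart, so at most $C|z|^2M$ darts of $\mathcal D$ are inadmissible.

If $e$ is admissible, every site within $10|z|$ adjacency steps of $i$ is interior. Let $H$ be the lattice hexagon of graph radius $\lceil6|z|\rceil$ about the origin. Map a fixed lattice dart at the origin to $e$, and continue triangle by triangle, preserving orientation. Every site encountered has exactly six surrounding triangles, and $H$ is simply connected. The continuation is therefore consistent. It defines a piecewise affine map $\Phi_e$ on $H$. This map is a local homeomorphism in the interior of $H$, and it changes path lengths by a factor between $1/2$ and $2$.

The following path-lifting argument, as in [18], shows that $\Phi_e$ is injective on the closed disk of radius $|z|$. The set $H$ contains the disk of radius $\rho=5|z|$. By the length bounds, radial segments in the open disk of radius $\rho/2$ about $\xi_i$ lift from the origin. They define a continuous right inverse of $\Phi_e$ there. The open disk of radius $\rho/4$ about the origin is mapped into the domain of this inverse. By connectedness, the inverse composed with $\Phi_e$ is the identity on that disk.

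Charts with the same tail differ by lattice rotations on their common domain. Hence the pairs $(i,\Phi_e(z))$, over all $z\in\mathcal Z$ and all $z$-admissible $e$, are distinct pairs of distinct, nonadjacent sites.

*Step 2: a linear bound for one pair.* Let $j=\Phi_e(z)$. The function $w\mapsto\log G(\sqrt w)$ is convex. Its tangent bound and $e^w\ge1+w$ give

$$e^{s_i+s_j}G(r_{ij})\ge G(|z|)(1+s_i+s_j)-\frac{|z|\,|G'(|z|)|}2\Big(\frac{r_{ij}^2}{|z|^2}-1\Big). \tag{16}$$

Put $\hat z=z/|z|$. By Cauchy–Schwarz, $r_{ij}^2/|z|^2$ is at most the average of $|D\Phi_e\,\hat z|^2$ along $[0,z]$. If $f_1,f_2,f_3$ are the unit edge vectors of a lattice triangle, then

$$\hat z\hat z^{\mathsf T}=\sum_{l=1}^3\frac{4(\hat z\cdot f_l)^2-1}3\,f_lf_l^{\mathsf T}.$$

The three coefficients sum to one and have modulus at most one. Therefore

$$\frac{r_{ij}^2}{|z|^2}-1\le\sum_f\omega_f\big(|\Phi_e(f)|^2-1\big),\qquad \sum_f\omega_f=1,\quad\sum_f|\omega_f|\le3. \tag{17}$$

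Here $f$ ranges over lattice darts in $H$, $|\Phi_e(f)|$ is the length of the image dart, and the coefficients $\omega_f$ depend only on $z$.

*Step 3: summation.* Reversal and rotation to the next dart about the tail are permutations of the set of all darts, modulo the period. For fixed $f$, the map $e\mapsto\Phi_e(f)$ is a fixed composition of these permutations. It therefore injects the admissible darts into $\mathcal D$ and misses at most $C|z|^2M$ darts.

Insert (17) into (16) and sum over admissible $e$. Each resulting sum can be replaced by the corresponding sum over $\mathcal D$. Since $|s_i|\le\alpha$ on good sites, (8) bounds the total replacement error by $C\alpha|z|^3G(|z|)M$. Summing over $\mathcal Z$ and dividing by six, the selected pairs contribute at least

$$\sum_{(i,j)\in\mathcal D}\Big[\frac\tau6(1+2s_i)-\frac{\alpha\tau'}{12}(r_{ij}^2-1)\Big]-C\alpha TM.$$

Finally, $2r_{ij}^2\le4h_{ij}^2+4h_{ji}^2$, and at most $18M$ darts of $\mathcal D$ have their reverse outside $\mathcal D$. We may thus replace $r_{ij}^2$ by $4h_{ij}^2$ at a further cost of at most $C\alpha TM$. □

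### E. The Sharp Inequality for a Nearly Regular Cell

For an interior site $i$, let $\theta_1,\dots,\theta_6$ be the angles between consecutive side normals. Put

$$\vartheta_i^2=\sum_l(\theta_l-\pi/3)^2,\qquad D_i^2=\sum_{j\sim i}\delta_{ij}^2 .$$

**Lemma 7.** *There are absolute constants $\varepsilon,c_0>0$ such that, for sufficiently small $T$, every interior site satisfies*

$$B_i-\frac{W_i}\alpha\le-\frac32x_i^2-c_0\vartheta_i^2-D_i^2+\frac16\sum_{j\sim i}x_j^2 .$$

*Proof.* All constants in this proof are independent of $\varepsilon\le1/100$, and all sums in $j$ run over $j\sim i$.

We have $|\delta_{ij}|\le4\varepsilon$. The inequality $e^w\ge1+w+w^2/(2+|w|)$ gives, once $\alpha\ge2/\varepsilon$,

$$\frac1{6\alpha}\sum_je^{-\alpha\delta_{ij}}\ge\frac1\alpha-\frac16\sum_j\delta_{ij}+\frac{D_i^2}{30\varepsilon}.$$

Combine this with Lemma 4(a), (10), and $s_i=\alpha x_i$. The terms containing $\tau$ and the constant $1/\alpha$ cancel, leaving

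$$\begin{aligned}B_i-\frac{W_i}\alpha\le{}&(1+\tau')\Big(\frac12-\frac{|V_i|}{\sqrt3}\Big)+2x_i+\frac{\tau'}{12}\sum_j(4h_{ij}^2-1)\\&+\frac16\sum_j\delta_{ij}-\frac{D_i^2}{30\varepsilon}+\frac{Cx_i^2}\alpha .\end{aligned} \tag{18}$$

Let $\eta_j=h_{ij}-b_i$. By (13),

$$|\eta_j|\le|\delta_{ij}|,\qquad \delta_{ij}-2\eta_j=\delta_{ij}(x_i-x_j)/r_{ij}. \tag{19}$$

The hexagon with the same normals as $V_i$ and all side distances equal to $b_i$ has area $b_i^2\sum_l\tan(\theta_l/2)$. The angles sum to $2\pi$, and $\tan(\theta/2)$ is strongly convex near $\pi/3$. This area is therefore at least $\sqrt3\,(2b_i^2+2c_0\vartheta_i^2)$ for an absolute $c_0>0$.

Now move the sides linearly to their actual distances. The derivative of the area with respect to a side distance is the length of that side. Throughout the motion, this length is $1/\sqrt3+O(|x_i|+\vartheta_i+D_i)$. Hence

$$\frac{|V_i|}{\sqrt3}\ge\frac12+2x_i+2x_i^2+2c_0\vartheta_i^2+\frac13\sum_j\eta_j-CD_i(|x_i|+\vartheta_i+D_i).$$

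Also,

$$\frac1{12}\sum_j(4h_{ij}^2-1)\le2x_i+\frac13\sum_j\eta_j+C(x_i^2+D_i^2).$$

Substitute both estimates into (18). The linear terms reduce to $\frac16\sum_j(\delta_{ij}-2\eta_j)$, which is of second order by (19). We obtain

$$B_i-\frac{W_i}\alpha\le-(2-o(1))x_i^2-2c_0\vartheta_i^2-\frac{D_i^2}{30\varepsilon}+CD_i\Big(|x_i|+\vartheta_i+D_i+\sum_j|x_j|\Big).$$

The last term is at most $\frac14x_i^2+c_0\vartheta_i^2+\frac16\sum_jx_j^2+C'D_i^2$ for an absolute constant $C'$. Fix $\varepsilon$ so that $1/(30\varepsilon)\ge C'+1$. □

*Proof of Theorem 3.* Fix $\varepsilon$ as in Lemma 7, and insert Lemma 6 into (14). Apply Lemma 7 to the interior sites. Apply Lemma 5 to the bad sites and to the at most $3M$ boundary sites. Each good site has at most six interior neighbors, so

$$\frac\Delta\alpha\le-(c_\varepsilon-o(1))M-\frac12\sum_{i\text{ good}}x_i^2-\sum_{i\text{ interior}}\big(c_0\vartheta_i^2+D_i^2\big). \tag{20}$$

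For a sufficiently small absolute $T_0$, the coefficient of $M$ is negative. This proves (9), and hence (5).

Suppose that a network attains (5). Its vector $\mathbf t$ from Lemma 1 then maximizes $E$, and $\Delta=0$. By (20), there are no bad sites, every $t_i$ equals $t_*$, and every cell is a regular hexagon of inradius $1/2$ centered at its site. The locations therefore form a copy of $d\Lambda$ in the original units. The equality case of Lemma 1 gives the assertion about powers. Direct evaluation gives the converse. □

## IV. Consequences for Path-Loss Models

**Corollary 8** (Large exponents). *There is an absolute $\beta_0$ such that the following holds for $g(r)=ar^{-\beta}$ with $a>0$ and $\beta\ge\beta_0$. For every $n\ge0$ and $\bar\lambda\in(0,\infty]$, the maximum of $\mathcal R$ over periodic networks of density at most $\bar\lambda$ is*

$$\max_{d:\ \lambda_d\le\bar\lambda}\ \frac2{\sqrt3d^2}\log\Big(1+\frac1{n+ad^{-\beta}\sum_{z\in\Lambda\setminus\{0\}}|z|^{-\beta}}\Big).$$

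*Every maximizer is a hexagonal lattice with equal powers.*

*Proof.* Here $T=\sum_{|z|>1}|z|^{3-\beta}$ is independent of $d$ and tends to zero as $\beta\to\infty$. The product $\lambda_dR_d$ tends to zero as $d\to0$ and as $d\to\infty$, so a maximizing spacing exists. At that spacing, $\mu_d\ge0$, with $\mu_d=0$ unless $\lambda_d=\bar\lambda$. Apply Theorem 3. □

Absorption makes any power law steep at large distances.

**Corollary 9** (Absorption). *Let $g(r)=ar^{-\beta}e^{-\kappa r^b}$ with $a,\kappa>0$, $\beta\ge0$, and $0<b\le1$. There is a $d_0$, depending only on $g$, such that for every $d\ge d_0$ and every $n\ge0$, the lattice $d\Lambda$ at full power maximizes $\mathcal R$ among periodic networks of density at most $\lambda_d$. The maximizers are those described in Theorem 3.*

*Proof.* The function $g$ is log-convex, and $T\to0$ as $d\to\infty$ by dominated convergence. The condition $\mu_d\ge0$ is equivalent to

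$$(1+\gamma)\log(1+\gamma)/\gamma^2\ge v/2.$$

The left side decreases in $\gamma$, and $\gamma\le1/u$. The condition therefore holds for all $n$ if $\log(1/u)\ge v/(2u)$. As $d\to\infty$,

$$\log(1/u)\sim\kappa d^b,\qquad \frac vu=\alpha\frac{1+\tau'}{1+\tau}\sim b\kappa d^b.$$

Hence both hypotheses of Theorem 3 hold for large $d$. □

At finite SNR, periodicity can be removed.

**Corollary 10** (Finite networks). *Under the hypotheses of Theorem 3, let $n>0$. As $L\to\infty$, the supremum of the sum rate over all networks of at most $\lambda_dL^2$ links in a square of side $L$ is $\lambda_dR_dL^2+O(L^{3/2})$. The implied constant depends on $g$, $d$, and $n$.*

*Proof.* Truncating $d\Lambda$ to the square, and deleting $O(L)$ links if necessary, gives the lower bound. For the upper bound, repeat any such network with period $L+\sqrt L$ in both directions. Monotonicity and $T<\infty$ give $g(r)=O(r^{-5})$. The copies therefore add $O(L^2\cdot L^{-5/2})$ interference at each receiver. Since $n>0$, each rate falls by $O(L^{-1/2})$. Apply (5) to the periodic network. □

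The bound (5) is affine in $\lambda$, so it survives time or frequency sharing between periodic patterns when the power cap applies on each resource. In particular, consider a hexagonal grid with a classical reuse factor $K=i^2+ij+j^2$ whose reuse distance satisfies the hypotheses of Theorem 3. The classical pattern then maximizes the sum rate among all periodic plans in which a site uses, on average, at most a fraction $1/K$ of the resources.

## V. Conclusion

Reciprocity turns the XMMSE lower bound into a global upper bound on the sum rate. For sufficiently steep log-convex path loss and a spacing with $\mu_d\ge0$, this bound shows that no periodic choice of locations and powers improves on the hexagonal lattice at the same or lower density. The result concerns single-antenna links with equal direct gains and priorities that treat interference as noise. The constant $T_0$ has not been evaluated, and the proof does not reach pure power laws with exponents such as the value 3.76 used in [3]. We leave that case open.

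## References

[1] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, 2008.

[2] Q. Shi, M. Razaviyayn, Z.-Q. Luo, and C. He, "An iteratively weighted MMSE approach to distributed sum-utility maximization for a MIMO interfering broadcast channel," *IEEE Trans. Signal Process.*, vol. 59, no. 9, 2011.

[3] Z. Yang and Z. Zhao, "Optimal quadratic minorization for weighted sum-rate maximization in interference channels," preprint.

[4] Z. Jiao, X. Yi, S. Jin, and G. Caire, "Rethinking fractional programming for joint uplink scheduling and power control in multicell wireless networks," 2026, arXiv:2607.01769.

[5] A. Khan, "The interference-conjugate transform: The tightest interference-linear surrogate for power control, scheduling and beamforming in wireless networks," 2026, arXiv:2610.37794.

[6] M. Shao, W.-K. Ma, Y.-F. Liu, and M. Xu, "First-order methods for multiuser MISO sum-rate maximization: Part I," 2026, arXiv:2612.45883.

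[7] A. Gjendemsjø, D. Gesbert, G. E. Øien, and S. G. Kiani, "Binary power control for sum rate maximization over multiple interfering links," *IEEE Trans. Wireless Commun.*, vol. 7, no. 8, 2008.

[8] S. R. Bhaskaran, S. V. Hanly, N. Badruddin, and J. S. Evans, "Maximizing the sum rate in symmetric networks of interfering links," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010.

[9] N. Badruddin, J. Evans, and S. Hanly, "On optimal power allocation for a class of interference networks," in *Proc. IEEE GLOBECOM*, 2010.

[10] V. H. MacDonald, "The cellular concept," *Bell Syst. Tech. J.*, vol. 58, no. 1, 1979.

[11] J. G. Andrews, F. Baccelli, and R. K. Ganti, "A tractable approach to coverage and rate in cellular networks," *IEEE Trans. Commun.*, vol. 59, no. 11, 2011.

[12] S. A. Jafar, "Topological interference management through index coding," 2013, arXiv:1301.3106.

[13] L. Fejes Tóth, *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer, 1953.

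[14] D. P. Bourne, M. A. Peletier, and F. Theil, "Optimality of the triangular lattice for a particle system with Wasserstein interaction," *Commun. Math. Phys.*, vol. 329, 2014.

[15] F. Theil, "A proof of crystallization in two dimensions," *Commun. Math. Phys.*, vol. 262, 2006.

[16] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

[17] A. J. Tenenbaum and R. S. Adve, "Minimizing sum-MSE implies identical downlink and dual uplink power allocations," *IEEE Trans. Commun.*, vol. 59, no. 3, 2011.

[18] F. John, "On quasi-isometric mappings, I," *Commun. Pure Appl. Math.*, vol. 21, 1968.
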